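# Optimal TD Learning at Every Memory Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ueno, Maeda, Kawanabe and Ishii (2011) found the martingale estimating function with the smallest asymptotic variance, $\mathbf Q^{-1}/T$, for model-free policy evaluation. Its weight is an unknown function of the state, which an online algorithm must learn and store. We extend their theorem to a memory of $b$ bits per state. For every polynomially conditioned Markov reward process with many states, we determine the optimal stored weight and its variance, including the leading constant. Their theorem is the case of unlimited $b$. A one-pass algorithm attains this variance from a trajectory of polynomial length, even for nonlinear value functions. No online algorithm with the same memory improves on it uniformly, whether or not it uses estimating functions. If there are $m$ parameters and the noise is evenly spread over the states, the minimax variance is $(1-4^{-b/m})^{-1}$ times the unconstrained optimum.

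**Keywords:** reinforcement learning, model-free policy evaluation, TD learning, estimating function, limited memory

## 1. Introduction

Reinforcement learning (RL) is often applied to tasks whose transition model is too large to store. Temporal difference (TD) learning (Sutton, 1988) and least squares TD learning (Bradtke and Barto, 1996) are useful there because they keep only a few statistics of the trajectory. Small memory has even been taken as the definition of a model-free algorithm (Strehl et al., 2006). It is therefore natural to ask how accurately a policy can be evaluated with a given memory.

Ueno et al. (2011) answered this question for martingale estimating functions when memory is free. Every such function is a weighted sum of TD errors, and their Theorem 6 identifies the best weight. Their online algorithm reaches the resulting variance if it represents two conditional expectations exactly. For $N$ states and $m$ parameters, that takes in general a table of $(m+1)N$ real numbers. Their theorem does not say which weight is best with less memory, or whether a different kind of algorithm could do without the table.

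This article answers both questions. We replace the state $s$ by a randomized description $y$, form the optimal weight given $y$, and charge the mutual information $I(s;y)$. Optimizing over descriptions that cost at most $b$ bits gives a relative variance $\rho(b)\ge1$, where the value $1$ corresponds to the theorem of Ueno et al.

The results are the following.

(a) For every process satisfying the assumptions below, $\rho(b)$ is the optimal relative variance of weights stored in $b$ bits per state, up to a factor tending to one (Theorem 3).

(b) A deterministic online algorithm with no knowledge of the process attains $\rho(b)$ in mean squared error. It respects the memory budget at all times (Algorithm 1 and Theorem 5).

(c) On a family of processes with any prescribed finite distribution of optimal weights, no online algorithm beats $\rho(b)$ (Theorem 6).

(d) For evenly spread noise, the minimax relative variance is $(1-4^{-b/m})^{-1}$. Slightly more than $\log\log N$ bits per state give full efficiency for all processes (Corollary 7).

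We define the model in Section 2 and recall estimating functions in Section 3. Section 4 derives the optimal estimating function, and Section 5 treats learning algorithms. Earlier work is compared in Section 6 and open questions follow in Section 7. All proofs are in the appendices.

## 2. Markov Reward Processes

Consider a Markov reward process (MRP) on a set $S$ of $N$ states, with discount factor $\gamma\in(0,1)$ and an arbitrary initial state. We observe the transitions $z_t=(s_{t-1},s_t,r_t)$ for $t=1,\dots,T$. The value function is $g(\cdot,\theta^*)$, where $g$ is known and $\theta^*\in\Theta=[-1,1]^m$. The TD error

$$\varepsilon(z_t,\theta)=g(s_{t-1},\theta)-\gamma g(s_t,\theta)-r_t$$

has conditional mean zero at $\theta^*$. Put

$$a(s)=\mathbb E[\partial_\theta\varepsilon(z_t,\theta^*)\mid s_{t-1}=s],\qquad \sigma^2(s)=\mathbb E[\varepsilon(z_t,\theta^*)^2\mid s_{t-1}=s].$$

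Our bounds are uniform over MRPs, so the usual regularity conditions must be quantified. Fix $c\ge2$ and let $K=N^c$.

**Assumption 1** *The expected time to reach any state from any state, or to return to it, is at most $K$.*

The stationary distribution $\mu$ is then unique, and $\mu(s)\ge1/K$.

**Assumption 2** *The function $g$ is twice continuously differentiable in $\theta$. The rewards, $g$, and its first two derivatives are bounded in norm by $K$.*

**Assumption 3** *We have $\sigma^2(s)\ge1/K$ for all $s$, and*

$$\mathbf Q\equiv\sum_s\mu(s)\frac{a(s)a(s)^\top}{\sigma^2(s)}\succeq \mathbf I/K .$$

*Moreover, $\max_s|\mathbb E[\varepsilon(z_t,\theta)\mid s_{t-1}=s]|\ge\|\theta-\theta^*\|/K$ for all $\theta\in\Theta$.*

An *online algorithm with $B$ bits* has a memory with at most $2^B$ values. At time $t$ it replaces the memory by an arbitrary function of $t$, the memory and $z_t$. Its output $\hat\theta$ is a function of the final memory. These functions may depend on $g$, on $T$ and on a free random seed. We measure the algorithm by the relative risk

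$$\mathcal R=\frac Tm\,\mathbb E\big[(\hat\theta-\theta^*)^\top\mathbf Q(\hat\theta-\theta^*)\big].$$

Throughout, $N$ is large and the rate $b$ is at least a fixed $b_0>0$. Implied constants depend only on $m$, $c$ and $b_0$ unless stated otherwise. Logarithms and information quantities are in base two.

## 3. Estimating Functions

A weight $w:S\to\mathbb R^m$ defines the estimating function $\sum_t w(s_{t-1})\varepsilon(z_t,\theta)$. A table entry takes the same space whether its state is frequent or rare. We therefore let $s$, without a time index, be **uniformly distributed** on $S$, and absorb $\mu$ into

$$\alpha(s)=N\mu(s)a(s),\qquad d(s)=N\mu(s)\sigma^2(s).$$

Then $\mathbf Q=\mathbb E[\alpha\alpha^\top/d]$ and $N/K^2\le d\le9NK^2$.

**Proposition 1** (Ueno et al., 2011, Lemma 3, Theorem 6 and Lemma 7) *The estimator with weight $w$ has asymptotic variance $\mathbf A^{-1}\boldsymbol\Sigma\mathbf A^{-\top}/T$, where $\mathbf A=\mathbb E[w\alpha^\top]$ and $\boldsymbol\Sigma=\mathbb E[d\,ww^\top]$. The minimum over martingale estimating functions is $\mathbf Q^{-1}/T$, attained by $w=\alpha/d$.*

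The relative variance of $w$ is accordingly

$$v(w)=\tfrac1m\operatorname{tr}\big(\mathbf Q\mathbf A^{-1}\boldsymbol\Sigma\mathbf A^{-\top}\big).$$

Here and below, such a trace is infinite if the inverse does not exist.

## 4. Estimating Functions with Limited Memory

### 4.1 Characterizing Compressed Weights

An *abstraction* is a random variable $y$ jointly distributed with the uniform state $s$. Its *rate* is $I(s;y)$. Define

$$w^*(y)=\frac{\mathbb E[\alpha\mid y]}{\mathbb E[d\mid y]},\qquad 
\mathbf Q_y=\mathbb E\left[\frac{\mathbb E[\alpha\mid y]\,\mathbb E[\alpha\mid y]^\top}{\mathbb E[d\mid y]}\right].\tag{1}$$

The weight $w^*(y)$ has $\mathbf A=\boldsymbol\Sigma=\mathbf Q_y$. Our central quantity is

$$\rho(b)=\inf_{I(s;y)\le b}\ \tfrac1m\operatorname{tr}\big(\mathbf Q\mathbf Q_y^{-1}\big).\tag{2}$$

Let $\mathcal K(b)$ be the set of matrices $\mathbf G$ with $0\preceq\mathbf G\preceq\mathbf Q_y$ for some $y$ of rate at most $b$. Each of them satisfies $\operatorname{tr}(\mathbf Q\mathbf G^{-1})\ge m\rho(b)$.

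**Lemma 2**

*(a) For every vector $h$, we have $h^\top\mathbf Q_yh=\sup_f\mathbb E[2f(y)h^\top\alpha-f(y)^2d]$. In particular $\mathbf Q_y\preceq\mathbf Q$, and refining $y$ can only increase $\mathbf Q_y$.*

*(b) Suppose one of several abstractions is chosen independently of $s$, and the choice is revealed. Then the rates and the matrices are averaged. Hence $\mathcal K(b)$ is convex and $1\le\rho(b)\le\max\{1,(\log N)/b\}$.*

*(c) Suppose $y$ has rate at most $b_1$, and some abstraction with matrix $\mathbf Q$ has rate at most $b_2$. For $\beta\ge0$ and $t=\max\{1+\beta,(b_1+\beta b_2)/b\}$, we have $(\mathbf Q_y+\beta\mathbf Q)/t\in\mathcal K(b)$.*

See Appendix B for the proof. When $b\ge\log N$ we may take $y=s$, and (1) becomes the weight and matrix of Proposition 1.

### 4.2 Optimal Estimating Function

Any way of storing a weight in $B$ bits, such as a quantized table or a neural network, amounts to a list of at most $2^B$ functions. A *relabeling* of an MRP permutes the names of its states. It changes neither $\mathbf Q$ nor $\rho$.

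**Theorem 3** *Consider MRPs satisfying Assumptions 1–3.*

*(a) There is one list of at most $2^{bN+\sqrt N(\log N)^{O(1)}}$ weights that contains, for every MRP, a weight with $v(w)\le(1+O(1/\log N))\rho(b)$.*

*(b) For every MRP and every list of at most $2^{bN}$ weights, there is a relabeling under which every weight in the list has $v(w)\ge(1-O(1/\log N))\rho(b)$.*

Appendix C contains the proof. The weight in (a) is a rounded version of (1), for a deterministic labeling of the states that imitates the optimal abstraction.

Call an MRP *$\kappa$-balanced* if $\max d/\min d\le\kappa$ after at most $\sqrt N$ states are discarded. Every MRP under our assumptions is $9K^4$-balanced.

**Lemma 4** *For a $\kappa$-balanced MRP and any integer $q\ge1$,*

$$\rho\big(b+\log q+O(N^{-1/2}\log N)\big)\le\frac{\kappa^{1/q}}{1-4^{-b/m}}.$$

This is proved in Appendix D.

## 5. Learning Algorithms

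### 5.1 Compressed Optimal TD Learning

The weight in Theorem 3(a) is computed from the table $(\alpha,d)$, which is unknown and too large to store. Algorithm 1 estimates an entry afresh whenever it needs one. A suitable rounding grid makes repeated estimates of the same entry agree exactly.

**Algorithm 1** Compressed Optimal TD Learning

1. Find a pilot estimate $\tilde\theta$ by successively refined grid searches.
2. Find a rounding grid that stays away from all entries of $(\alpha,d)$.
3. Estimate $\mathbf Q$ and the histogram of the rounded entries. Choose an abstraction that nearly solves (2) for this histogram.
4. For each group of $\lceil\sqrt N\rceil$ states in turn, estimate its entries, store a codeword for its labels, and discard the entries. The codewords define $w$.
5. On the remaining transitions, average $w(s_{t-1})\partial_\theta\varepsilon(z_t,\tilde\theta)^\top$ and $w(s_{t-1})\varepsilon(z_t,\tilde\theta)$ to obtain $\hat{\mathbf A}$ and $\hat f$. Output $\hat\theta=\tilde\theta-\hat{\mathbf A}^{-1}\hat f$.

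**Theorem 5** *There is a constant $C\ge3$ such that, for $T\ge N^C$, Algorithm 1 uses $bN+\sqrt N(\log N)^{O(1)}+O(\log T)$ bits and has*

$$\mathcal R\le\big(1+O(1/\log N)\big)\rho(b)$$

*on every MRP satisfying Assumptions 1–3.*

The steps are specified in full, and the theorem proved, in Appendix E.

### 5.2 Arbitrary Online Learning

Theorem 3(b) concerns algorithms that store a weight. Another algorithm might store TD errors and learn their weights later, or keep changing what it stores. We now construct MRPs on which none of this helps.

Take a list $u_1,\dots,u_n\in\mathbb R^m$ and a small $\delta>0$. The MRP has $n$ *leaves* $l$ and $2m$ *hubs* $\nu\in\{\pm e_1,\dots,\pm e_m\}$, so $N=n+2m$. Put $\sigma_0=\gamma\delta^2/m$ and

$$g(l,\theta)=0,\qquad g(\nu,\theta)=-\delta\nu^\top\theta .$$

The process starts at a uniform leaf and moves as follows.

- From leaf $l$ it goes to hub $\nu$ with probability $(1+\delta\nu^\top u_l)/(2m)$. The reward is $\sigma_0\omega$, where $\omega=\pm1$ is drawn independently with mean $u_l^\top\theta^*$.
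- From hub $\nu$ it goes to a uniform leaf. The reward is $\pm1$, drawn independently with mean $-\delta\nu^\top\theta^*$.

Since $\mathbb E[\nu\mid l]=\delta u_l/m$, the Bellman equation holds for $g(\cdot,\theta^*)$, and $a(l)=\sigma_0u_l$. At $\theta^*=0$ we have $\sigma^2(l)=\sigma_0^2$, so the optimal weight of leaf $l$ is proportional to $u_l$.

Suppose the $u_l$ are bounded, $\delta$ is small and fixed, $\theta^*\to0$ and $n\to\infty$. Hitting times are $O(n)$, the variances are bounded below, and the hubs alone give the remaining inequalities of Assumption 3. Thus Assumptions 1–3 hold for large $n$, and the MRP is $(1+o(1))$-balanced.

**Theorem 6** *Fix $b>0$, $\epsilon>0$, $\Lambda\ge1$, and a finite set $\mathcal U\subset\mathbb R^m$ of vectors of norm at most $\Lambda$. The following holds for every sufficiently small fixed $\delta>0$. Let $n\to\infty$ and $T/n^2\to\infty$, and take lists in $\mathcal U$ with $n^{-1}\sum_lu_lu_l^\top\succeq\mathbf I/\Lambda$. For any online algorithms with $(b+o(1))N$ bits and all large $n$, some rearrangement of the list and some $\theta^*=O(T^{-1/2})$ give*

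$$\mathcal R\ge(1-\epsilon)\rho(b).$$

See Appendix F. The algorithm may know everything except the rearrangement and $\theta^*$. Together, Theorems 5 and 6 show that the minimax value of $\mathcal R/\rho(b)$ tends to one when $T\ge N^C$ and $\log T=o(N)$. They also give a closed form.

**Corollary 7** *Let $N\to\infty$, $T\ge N^C$ and $\log T=o(N)$, and consider MRPs satisfying Assumptions 1–3.*

*(a) Fix $b>0$ and $\kappa>1$. Let $\mathcal R^*$ be the minimax relative risk of online algorithms with $bN$ bits over $\kappa$-balanced MRPs, for the worst $g$. Then*

$$\frac1{1-4^{-b/m}}\le\liminf\mathcal R^*\le\limsup\mathcal R^*\le\frac{\kappa}{1-4^{-b/m}}.$$

*(b) If $b-\log\log N\to\infty$, Algorithm 1 has $\mathcal R\le1+o(1)$ uniformly over all the MRPs. No algorithm with a bounded number of bits per state has this property.*

The proof is in Appendix G. As $\kappa\downarrow1$, one bit per state and parameter costs exactly a factor $4/3$ in variance, and two bits cost $16/15$.

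## 6. Related Work

The closest result is Theorem 6 of Ueno et al. (2011), which builds on Godambe (1985). Optimality beyond martingale estimating functions is well understood when memory is unlimited. Chamberlain (1987) gave the efficiency bound for conditional moment restrictions with independent data. Wefelmeyer (1996) constructed efficient estimators for Markov chains with conditional moment models, and Christensen and Sørensen (2008) included non-martingale estimating functions. Chen et al. (2023) attain the efficient variance online for a fixed set of linear instruments. Khamaru et al. (2020) and Li et al. (2021) give instance-optimal results for tabular evaluation and for the projected Bellman equation. None of these works makes the variance a function of memory.

Wiemann (2023) clusters categorical instruments, assuming that the optimal instrument takes few values. Problem (2) has the form of an information bottleneck (Tishby et al., 1999), an idea applied to state abstraction by Abel et al. (2019). Zhang and Berger (1988) used rate-distortion theory for estimation from compressed samples. Cheikhi and Russo (2024) trace inefficiency of model-free methods to the value representation, which is a different cause from ours.

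Berg et al. (2023) survey inference with limited memory. Sharan et al. (2019) and Wu et al. (2026) prove memory lower bounds for high-dimensional regression and mean estimation. In our problem the parameter has fixed dimension, the memory is spent on a nuisance function, and its effect appears in the leading constant.

Three devices in the proofs are borrowed. Dividing the memory among geometrically spaced time scales follows the idea of Braverman et al. (2020) for the coin problem. Revealing a noisy Gaussian copy of a vector to control its posterior covariance is due to Eldan (2020), in the form given by El Alaoui and Montanari (2021). Shifting a grid to make rounding reproducible goes back to Saks and Zhou (1999).

## 7. Discussion and Future Work

The two lower bounds have different scopes. Theorem 3(b) holds for every MRP, but only for stored functions of the current state. Theorem 6 holds for every algorithm, but on MRPs where a single transition says little about the optimal weight. On other MRPs the features or the recent history may reveal part of the weight for free, and we do not claim that $\rho(b)$ bounds every algorithm there. We also do not know whether the $\log\log N$ in Corollary 7(b) is necessary.

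The exponent $C$ depends on $m$ and $c$ and has not been optimized. We count the memory kept between transitions, and make no claim about the time or workspace of the codeword search. Practical codes and misspecified value functions remain to be studied.

## 8. Conclusions

The minimum variance of Ueno et al. is the endpoint of a curve $\rho(b)$ indexed by memory. This curve gives the optimal stored weight for every MRP under our assumptions. One online algorithm attains it, and no online algorithm improves on it uniformly.

## Appendix A. Averages, Types and Rounding

Write $\mathbb E_\mu$ for the stationary expectation of a function of one transition.

**Lemma 8** *Let $|f|\le F$, and let $\bar f_n$ be its average over $n$ transitions from any state. Then $|\mathbb E\bar f_n-\mathbb E_\mu f|\le4FK/n$, and*

$$\mathbb P\big(|\bar f_n-\mathbb E_\mu f|>x+4FK/n\big)\le2\exp\big(-nx^2/(72F^2K^2)\big).$$

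**Proof** Fix a state $s^\circ$. Let $H(s)$ be the expected sum of $f-\mathbb E_\mu f$ from $s$ until the first visit to $s^\circ$ at a positive time. Then $|H|\le2FK$, and $H(s^\circ)=0$ by the cycle formula. First-step analysis shows that $f(z_t)-\mathbb E_\mu f+H(s_t)-H(s_{t-1})$ is a martingale difference. It is bounded by $6FK$. Sum over $t$ and apply Azuma's inequality. ■

We use two standard counts (Csiszár and Körner, 2011, Chapter 2). A type class of length $n$ and entropy $H$ on $\mathcal X$ has at least $(n+1)^{-|\mathcal X|}2^{nH}$ elements. A nonempty conditional type class has at least $(n+1)^{-|\mathcal X||\mathcal Y|}2^{nH(y|x)}$ elements.

**Lemma 9**

*(a) Let $x^n$ be a uniform rearrangement of a fixed list in $\mathcal X$. Let $D$ be any random variable, and let $i$ be an independent uniform index. Then*

$$I(x_i;i,D)\le\big(I(x^n;D)+|\mathcal X|\log(n+1)\big)/n .$$

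*(b) Take a joint type of length $n$ on $\mathcal X\times\mathcal Y$ with mutual information $I$. There is a set of $2^{nI+O(|\mathcal X||\mathcal Y|\log(n+1))}$ sequences $y^n$ such that every $x^n$ with the right marginal type has that joint type with one of them.*

**Proof** For (a), let $H$ be the entropy of the type. The left side is $H-n^{-1}\sum_jH(x_j\mid D)\le H-H(x^n\mid D)/n$. Now use $H(x^n)\ge nH-|\mathcal X|\log(n+1)$.

For (b), draw sequences with independent entries from the $y$-marginal. Each suits a given $x^n$ with probability at least $(n+1)^{-|\mathcal X||\mathcal Y|}2^{-nI}$. A union bound over at most $|\mathcal X|^n$ sequences completes the proof. ■

Let $\eta=(\log N)^{-2}$, and let $\mathbf P$ satisfy $\|\mathbf P\mathbf Q\mathbf P^\top-\mathbf I\|\le\eta$. Set the coordinates of $\mathbf P\alpha(s)$ of modulus below $1/K$ to zero. Round the other coordinates, and $d(s)$, to signed powers of $1+\eta$. The resulting *symbol* $x(s)=(\tilde\alpha(s),\tilde d(s))$ lies in a fixed alphabet $\mathcal X$ of size $(\log N)^{O(1)}$, and

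$$\tilde d/d=1+O(\eta),\qquad \mathbb E\big[\|\tilde\alpha-\mathbf P\alpha\|^2/d\big]=O(\eta^2).\tag{3}$$

This remains true if $(\alpha,d)$ is first perturbed by at most $N^{-C'}$, for a large constant $C'$. Let $\tilde{\mathbf Q}_y$ be (1) computed from $(\tilde\alpha,\tilde d)$. It depends only on the joint law of $(x(s),y)$.

**Lemma 10** *For every abstraction, $\|\tilde{\mathbf Q}_y-\mathbf P\mathbf Q_y\mathbf P^\top\|=O(\eta)$.*

**Proof** The map $\varphi\mapsto(\mathbb E[\mathbb E[\varphi\mid y]^2/\mathbb E[d\mid y]])^{1/2}$ is a seminorm. By Cauchy–Schwarz it is at most $(\mathbb E[\varphi^2/d])^{1/2}$. For a unit vector $h$ and $\varphi=h^\top\mathbf P\alpha$, its square is $h^\top\mathbf P\mathbf Q_y\mathbf P^\top h\le1+\eta$. By (3), replacing $\mathbf P\alpha$ by $\tilde\alpha$ changes the seminorm by $O(\eta)$. Replacing $d$ by $\tilde d$ changes it by a factor $1+O(\eta)$. ■

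## Appendix B. Proof of Lemma 2

**Proof** For (a), condition on $y$ and maximize the quadratic in $f(y)$. The bound by $\mathbf Q$ follows from $2fh^\top\alpha-f^2d\le(h^\top\alpha)^2/d$.

For (b), condition on the revealed choice. The upper bound on $\rho$ follows by revealing $s$ with probability $\min\{1,b/\log N\}$, and nothing otherwise.

For (c), use the two abstractions with probabilities $1/t$ and $\beta/t$, and reveal nothing otherwise. ■

## Appendix C. Proof of Theorem 3

**Proof of (a)** We encode any table of symbols satisfying (3).

*Choice of a channel.* By Lemma 2(b), $\rho(b)=O(\log N)$. A nearly optimal $y$ in (2) therefore has $\|(\mathbf P\mathbf Q_y\mathbf P^\top)^{-1}\|=O(\log N)$. Lemma 10 and data processing give

$$I(x;y)\le b,\qquad \operatorname{tr}\tilde{\mathbf Q}_y^{-1}\le\big(1+O(1/\log N)\big)m\rho(b).\tag{4}$$

The law of $x$, the entropy $H(x\mid y)$ and the matrix $\tilde{\mathbf Q}_y$ are all expectations of functions of the posterior law of $x$. By Carathéodory's theorem, they can be preserved with at most $|\mathcal X|+m^2+2$ values of $y$. Among channels $p(y\mid x)$ with that many outputs and $I(x;y)\le b$, select one that minimizes $\operatorname{tr}\tilde{\mathbf Q}_y^{-1}$ within a factor $1+\eta$. It satisfies (4), and the selection depends only on the histogram of the symbols.

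*The code.* Store the histogram and divide $S$ into groups of $\lceil\sqrt N\rceil$ states, the last possibly smaller. Consider a group in which symbol $x$ occurs $n_x$ times. We give label $y$ to $\lfloor n_xp(y\mid x)\rfloor$ of these states. The remaining ones receive a new label reserved for $x$. This prescribes a joint type. Store the counts $n_x$ and the index of a labeling supplied by Lemma 9(b).

The joint counts and their margins differ from their unrounded values by $(\log N)^{O(1)}$. On $[0,N]$, the function $t\log t$ changes by $O((1+|t-t'|)\log N)$ between $t$ and $t'$. So a group of size $n$ costs $nI+(\log N)^{O(1)}$ bits, where $I$ is the mutual information of $p$ under the group's histogram. Mutual information is concave in the input law. The total is therefore at most $bN+\sqrt N(\log N)^{O(1)}$ bits.

*The weight.* Let $w(s)$ be the sum of $\tilde\alpha$ over all states with the same label as $s$, divided by the sum of $\tilde d$ over those states. The code determines $w$, and the list consists of all weights so encoded. We have

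$$\mathbb E[w\tilde\alpha^\top]=\mathbb E[\tilde d\,ww^\top]\equiv\mathbf G .$$

We claim that $\mathbf G\succeq\tilde{\mathbf Q}_y$. The function $F(\alpha,d)=\alpha\alpha^\top/d$, with $F(0,0)=0$, is positively homogeneous. By Cauchy–Schwarz it is subadditive in the semidefinite order. Let $N_x$ and $N_{xy}$ be the counts over all groups, and put $r_{xy}=N_xp(y\mid x)-N_{xy}\ge0$. Then

$$N\tilde{\mathbf Q}_y=\sum_yF\Big(\sum_x(N_{xy}+r_{xy})x\Big)\preceq\sum_yF\Big(\sum_xN_{xy}x\Big)+\sum_{x,y}r_{xy}F(x)=N\mathbf G .$$

Lemma 10, applied to the labeling, gives $\|\mathbf G\|=O(1)$. Hence $\mathbb E[d\|w\|^2]=O(1)$. By (3) and Cauchy–Schwarz,

$$\mathbf A\mathbf P^\top=\mathbf G+O(\eta),\qquad\boldsymbol\Sigma\preceq(1+O(\eta))\mathbf G .\tag{5}$$

Since $\|\mathbf G^{-1}\|=O(\log N)$, it follows that $m\,v(w)\le(1+O(1/\log N))\operatorname{tr}\mathbf G^{-1}$. Now apply (4). ■

**Proof of (b)** We may assume that every relabeling has a weight of finite variance in the list. Discard the weights with singular $\mathbb E[ww^\top]$. Normalize the others so that $\mathbb E[ww^\top]=\mathbf I$, which does not change $v$.

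Let $\pi$ be a uniform permutation, and let $w_\pi$ be the best weight for the table $(\alpha\circ\pi,d\circ\pi)$. In terms of its matrices, put

$$\boldsymbol\Phi=\mathbf A^\top\boldsymbol\Sigma^{-1},\qquad\mathbf J_\pi=\mathbf A^\top\boldsymbol\Sigma^{-1}\mathbf A .$$

The entries of $\boldsymbol\Phi$ and $\boldsymbol\Sigma$ are at most $N^{O(1)}$ in modulus. So $\boldsymbol\Phi$ can be rounded to a matrix $\tilde{\boldsymbol\Phi}$, described by $O(\log N)$ bits, with $(\tilde{\boldsymbol\Phi}-\boldsymbol\Phi)\boldsymbol\Sigma(\tilde{\boldsymbol\Phi}-\boldsymbol\Phi)^\top\preceq\eta\mathbf Q$.

Let $i$ be an independent uniform element of $S$. Put $s=\pi(i)$ and $y=(i,w_\pi,\tilde{\boldsymbol\Phi})$. Apply Lemma 2(a) with $f=h^\top\tilde{\boldsymbol\Phi}w_\pi(i)$ and complete the square. This gives $\mathbb E\mathbf J_\pi\preceq\mathbf Q_y+\eta\mathbf Q$.

Form symbols with $\mathbf P=\mathbf Q^{-1/2}$. Lemma 9(a) gives $I(x(s);y)\le b+O(\eta)$. Draw $y'$ from $x(s)$ using the conditional law of $y$ given $x(s)$. Then $y'$ has rate at most $b+O(\eta)$, and $\tilde{\mathbf Q}_{y'}=\tilde{\mathbf Q}_y$. By Lemma 10,

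$$\mathbb E\mathbf J_\pi\preceq\mathbf Q_{y'}+O(\eta)\mathbf Q .$$

Lemma 2(c) with $b_2=\log N$ shows that $\mathbb E\mathbf J_\pi/(1+O(1/\log N))\in\mathcal K(b)$. By Jensen's inequality,

$$\mathbb E\,v(w_\pi)\ge\tfrac1m\operatorname{tr}\big(\mathbf Q(\mathbb E\mathbf J_\pi)^{-1}\big)\ge\big(1-O(1/\log N)\big)\rho(b).\qquad■$$

## Appendix D. Proof of Lemma 4

**Proof** Divide the range of $d$ on the retained states into $q$ intervals with endpoint ratio at most $\kappa^{1/q}$. Let $j(s)$ be the interval containing $d(s)$, and $d_+(s)$ its upper endpoint. For a discarded state, let $j(s)$ be its name and $d_+(s)=d(s)$. Then $H(j)\le\log q+O(N^{-1/2}\log N)$.

Put $u=\alpha/\sqrt{d_+}$ and $\mathbf C=\mathbb E[uu^\top]\succeq\kappa^{-1/q}\mathbf Q$. Let $Y=\mathbf C^{-1/2}u+tZ$, where $Z$ is standard Gaussian and $t^{-2}=4^{b/m}-1$. The Gaussian maximum entropy bound gives $I(s;Y)\le b$. Thus $y=(j,Y)$ has rate at most $b+H(j)$.

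In Lemma 2(a), take $f=h^\top\mathbf C^{1/2}Y/((1+t^2)\sqrt{d_+})$. Since $d\le d_+$, we obtain $\mathbf Q_y\succeq\mathbf C/(1+t^2)=(1-4^{-b/m})\mathbf C$. ■

## Appendix E. Proof of Theorem 5

**Proof** Choose $C$ so large that each factor $N^{O(1)}$ below is at most $T^{1/100}$. Summands are rounded to multiples of $T^{-2}$, so an average occupies $O(\log T)$ bits.

Steps 1–4 use successive windows of $\lfloor T^{9/10}\rfloor$ transitions. Each window averages one function, chosen before the window begins and bounded by $N^{O(1)}$. There are $N^{O(1)}\log T$ windows, so they fit in the first $\lceil T^{19/20}\rceil$ transitions.

Call the run *good* if every average is within $T^{-2/5}$ of its stationary mean. This includes the averages of Step 5 and the average $f^*$ defined below. By Lemma 8, applied conditionally at the start of each average, a run is good with probability at least $1-T^{-2}$.

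The algorithm outputs $0$ if a step fails, a number leaves its allotted range, or the final correction has norm above one. The bounds below show that this does not happen on a good run. Other runs contribute at most $N^{O(1)}/T$ to $\mathcal R$.

*Step 1.* Let $\Psi(\theta)=\max_s|\mathbb E_\mu[1\{s_{t-1}=s\}\varepsilon(z_t,\theta)]|$. The assumptions give

$$\|\theta-\theta^*\|/K^2\le\Psi(\theta)\le2K\|\theta-\theta^*\| .$$

A value of $\Psi$ is estimated with $N$ windows and a running maximum. Suppose $\theta^*$ is known to lie in a ball of radius $r\ge T^{-1/3}$. Scan $N^{O(1)}$ grid points of $\Theta$, one of which is within $r/(8K^3)$ of $\theta^*$, and keep the point with the smallest estimate. Its distance from $\theta^*$ is at most $r/4+2K^2T^{-2/5}\le r/2$. After $O(\log T)$ rounds, $\|\tilde\theta-\theta^*\|\le T^{-1/3}$.

*Step 2.* The table has $q=(m+1)N$ entries. They are the stationary means of $N1\{s_{t-1}=s\}\partial_\theta\varepsilon$ and $N1\{s_{t-1}=s\}\varepsilon^2$ at $\theta^*$. Using $\tilde\theta$, one window estimates any entry within $\Delta=T^{-1/4}$.

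Consider the grids $10\Delta(i+(q+1)\mathbb Z)$ for $i=0,\dots,q$. An entry is within $4\Delta$ of at most one of them. Hence some grid is farther than $4\Delta$ from every entry. Test the grids in turn, and accept the first for which all $q$ estimates are farther than $3\Delta$ from it.

Some grid is accepted, and it is farther than $2\Delta$ from every true entry. Every later estimate therefore falls in the same cell as the true entry. Returning the midpoint of that cell gives access to one fixed table, with error at most $T^{-1/5}$, using $O(\log T)$ bits.

*Steps 3 and 4.* One pass over this table estimates $\mathbf Q$ and yields a matrix $\mathbf P$ as in Appendix A. A second pass gives the histogram of the symbols, which satisfy (3). A third pass runs the encoder of Appendix C one group at a time, with a buffer of $\sqrt N(\log N)^{O(1)}$ bits.

This proves the memory bound. The weight satisfies the bound of Theorem 3(a). By its construction and (5), both $\max_s\|w(s)\|$ and $\|\mathbf A^{-1}\|$ are at most $N^{O(1)}$.

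*Step 5.* Let $T_1=T-\lceil T^{19/20}\rceil$, and let $f^*$ be the average of $w(s_{t-1})\varepsilon(z_t,\theta^*)$ over the last $T_1$ transitions. Taylor expansion at $\tilde\theta$ gives

$$\hat f=f^*+\hat{\mathbf A}(\tilde\theta-\theta^*)+O(N^{O(1)}T^{-2/3}).$$

On a good run, $\|\hat{\mathbf A}-\mathbf A\|\le N^{O(1)}T^{-1/3}$ and $\|f^*\|=O(T^{-2/5})$. Consequently

$$\hat\theta-\theta^*=-\mathbf A^{-1}f^*+O(N^{O(1)}T^{-2/3}).$$

Conditionally on Steps 1–4, the summands of $f^*$ are martingale differences. Lemma 8 gives $T_1\mathbb E[f^*f^{*\top}]=\boldsymbol\Sigma+O(N^{O(1)}/T)$. The triangle inequality in $L^2$ and the bound on $v(w)$ complete the proof. ■

## Appendix F. Proof of Theorem 6

**Proof** We bound a Bayes risk. By conditioning on the seed, we may assume the algorithm is deterministic. Fix a large integer $k$, and let $\delta^2\le k^{-k-1}$. In this proof the constants in $O(\cdot)$ depend on $m,b,\Lambda,\mathcal U$, but not on $k$ or $\delta$. The terms $o(\cdot)$ refer to $n\to\infty$ with $k$ and $\delta$ fixed. They are uniform over $\|\theta\|_\infty\le k/\sqrt T$, where we write $\theta$ for $\theta^*$.

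In this range, $\alpha$ does not depend on $\theta$, and $d$ varies by a factor $1+o(1)$. We may therefore evaluate $\mathbf Q$, $\mathbf Q_y$, $\mathcal K$ and $\rho$ at $\theta=0$. An abstraction $y$ of the leaves extends to $S$ by revealing the name of each hub. This adds $o(1)$ to its rate and gives

$$\mathbf Q_y=\tfrac12\mathbf G+\tfrac{\delta^2}{2m}\mathbf I,\qquad\mathbf G=\mathbb E\big[\mathbb E[u_l\mid y]\,\mathbb E[u_l\mid y]^\top\big].\tag{6}$$

Revealing $u_l$ gives the matrix $\mathbf Q\succeq\mathbf I/(2\Lambda)$ at rate $O(1)$.

Let the rows of $U\in\mathbb R^{n\times m}$ be a uniform rearrangement of the list. Group the transitions into $\tau=\lceil T/2\rceil$ leaf–hub–leaf cycles, adding an ignored transition if $T$ is odd. Cycle $i$ starts at leaf $l_i$, has reward sign $\omega_i$ there, and ends with memory $M_i$ of $B=(b+o(1))N$ bits.

Let $X$ consist of all states and all hub rewards, and put $\mathcal G=\sigma(U,X)$. Given $\mathcal G$, the signs are independent and $(M_i)$ is a Markov chain. Steps 1–5 fix $\theta$ and bound the Fisher information $\mathbf J(\theta)$ of the observation $(U,M_\tau)$.

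*Step 1: a time scale about which little is remembered.* Set $M_i=M_0$ for $i\le0$, and define

$$\Xi(L)=\sum_{i=1}^\tau H(M_i\mid M_{i-L},\mathcal G).$$

Each term lies in $[0,B]$ and is nondecreasing in $L$. Hence some $L\in\{nk,nk^2,\dots,nk^k\}$ has $\Xi(L)-\Xi(L/k)\le\tau B/k$. Some residue class of $i$ modulo $L$ contributes at most $\tau B/(kL)$ to this difference.

Call the intervals $(i-L,i]\subseteq(0,\tau]$ with $i$ in that class *blocks*. The first $L-L/k$ cycles of a block are its *head*. For block $j$, let $W$ and $M'$ be the memories at its start and end, and put

$$\Delta_j=I(\omega_{\rm head};M'\mid W,\mathcal G)=H(M_i\mid M_{i-L},\mathcal G)-H(M_i\mid M_{i-L/k},\mathcal G).$$

The second equality is the Markov property. By construction,

$$\sum_j\Delta_j\le\tau B/(kL).\tag{7}$$

At most $\tau/k+2L$ cycles lie outside the heads.

*Step 2: splitting the score.* Fix a unit vector $h$ and put $v=Uh\in\mathbb R^n$. In direction $h$, the sign $\omega_i$ has score $v_{l_i}(\omega_i-u_{l_i}^\top\theta)/(1-(u_{l_i}^\top\theta)^2)$. The score of a hub reward has variance at most $2\delta^2$. All these terms are orthogonal. The full score is therefore $\sum_jS_j$ plus a remainder of $L^2$ norm $\sqrt\tau\,(O(k^{-1/2})+o(1))$, where

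$$S_j=\sum_{i\in\text{head of }j}v_{l_i}(\omega_i-u_{l_i}^\top\theta).$$

The score of $(U,M_\tau)$ is the conditional expectation of the full score. Its norm can only increase if we also condition on $X$ and on the memories at all block endpoints.

Given $\mathcal G$, fixing these memories imposes a separate constraint on the signs of each block. So the conditional expectation of $S_j$ is $Y_j=\mathbb E[S_j\mid\mathcal G,W,M']$. The $Y_j$ are orthogonal, because $Y_j$ has mean zero given $\mathcal G$ and the memories up to the start of block $j$. Thus

$$\sqrt{h^\top\mathbf Jh}\le\Big(\sum_j\|Y_j\|_2^2\Big)^{1/2}+\sqrt\tau\,\big(O(k^{-1/2})+o(1)\big).\tag{8}$$

*Step 3: fair signs within one block.* Fix $j$. Let $D$ consist of $W$ and the states and hub rewards of the block, including its final leaf. Then $M'$ is a function of $D$ and the signs of the block.

Define $\mathbb P_0$ by keeping the law of $(U,X,W)$ and making these signs fair, mutually independent, and independent of $(U,X,W)$. The density $d\mathbb P/d\mathbb P_0=\prod_i(1+\omega_iu_{l_i}^\top\theta)$ is uniformly $1+o(1)$, since $L\|\theta\|\to0$. The same then holds for all conditional densities.

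Let $S^0=\sum_{\rm head}v_{l_i}\omega_i$, and write $\|\cdot\|_0$ for the norm of $L^2(\mathbb P_0)$. Since $|S_j-S^0|=o(1)$ and $\|S^0\|_0\le\Lambda\sqrt L$,

$$\|Y_j\|_2\le\big\|\mathbb E_0[S^0\mid\mathcal G,W,M']\big\|_0+o(\sqrt L).\tag{9}$$

Conditional entropies also change only by a factor $1+o(1)$. Indeed, for discrete variables $V$ and $V'$,

$$H_0(V\mid V')\le\mathbb E_0[-\log\mathbb P(V\mid V')]\le(1+o(1))H(V\mid V'),$$

and the two laws can be exchanged. Under $\mathbb P_0$, given $D$, the signs of the block and $M'$ are independent of $\mathcal G$. It follows that

$$I_0(\omega_{\rm head};M'\mid D)\le\Delta_j+o(n).\tag{10}$$

Let $n_l$ count the visits to leaf $l$ in the head. Let $\zeta_l$ be the sum of the signs at those visits divided by $\sqrt{n_l}$, with $\zeta_l=0$ if $n_l=0$. The count $n_l$ is binomial with mean $\lambda=(L-L/k)/n$, so $\mathbb E(\sqrt{n_l}-\sqrt\lambda)^2\le\mathbb E(n_l-\lambda)^2/\lambda\le1$. Hence

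$$\|S^0-\sqrt\lambda\,v^\top\zeta\|_0^2\le\Lambda^2n\le\Lambda^2L/k .\tag{11}$$

Put $\bar\zeta=\mathbb E_0[\zeta\mid D,M']$, which equals $\mathbb E_0[\zeta\mid\mathcal G,W,M']$, and let $\boldsymbol\Gamma=\mathbb E_0[\bar\zeta\bar\zeta^\top\mid D]$. Then

$$\boldsymbol\Gamma\preceq\mathbf I,\qquad\mathbb E_0\operatorname{tr}\boldsymbol\Gamma\le2\Delta_j+o(n).\tag{12}$$

The first bound is Jensen's inequality. For the second, note that $\mathbb E_0[e^{t^\top\zeta}\mid D]\le e^{\|t\|^2/2}$ for all $t\in\mathbb R^n$. Take $t=\bar\zeta$ in the variational formula for relative entropy. It bounds $\|\bar\zeta\|^2/2$ by the relative entropy, in nats, of the law of $\omega_{\rm head}$ given $(D,M')$ from the fair law. Average and use (10).

*Step 4: what is known about the weights.* Let $\tilde U=U+k^{1/4}Z$, where $Z$ is independent of everything else and has independent standard Gaussian entries. Put

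$$\hat U=\mathbb E[U\mid D,\tilde U],\qquad\hat v=\hat Uh,\qquad\mathbf G_j=\mathbb E[\hat U^\top\hat U]/n .$$

These are the same under both laws. The estimator $\tilde Uh$ of $v$ has error covariance $\sqrt k\,\mathbf I$, and the conditional mean is at least as good. Therefore $\mathbb E[(v-\hat v)(v-\hat v)^\top\mid D]\preceq\sqrt k\,\mathbf I$.

Under $\mathbb P_0$, given $D$, the vector $\bar\zeta$ is independent of $(U,\tilde U)$. By (12),

$$\|\hat v^\top\bar\zeta\|_0^2=\mathbb E_0[\hat v^\top\boldsymbol\Gamma\hat v]\le n\,h^\top\mathbf G_jh,\qquad
\|(v-\hat v)^\top\bar\zeta\|_0^2\le\sqrt k\,\big(2\Delta_j+o(n)\big).$$

Together with (9) and (11), this yields

$$\|Y_j\|_2\le\sqrt L\Big(\sqrt{h^\top\mathbf G_jh}+\big(2\sqrt k\,\Delta_j/n\big)^{1/2}+O(k^{-1/2})+o(1)\Big).$$

Let $\bar{\mathbf G}$ be the average of the $\mathbf G_j$. It does not depend on $h$, and $\bar{\mathbf G}\preceq\Lambda^2\mathbf I$. There are at most $\tau/L$ blocks. Minkowski's inequality, (7) and (8) give, for large $n$,

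$$\mathbf J(\theta)/T\preceq\tfrac12\bar{\mathbf G}+O(k^{-1/4})\mathbf I .\tag{13}$$

*Step 5: the rate of this knowledge.* We bound $I(U;D)$ by the chain rule, in time order.

- The memory $W$ and the first leaf contribute at most $B+\log n$.
- Later leaves and hub rewards contribute nothing, since their conditional laws do not involve $U$.
- Each hub contributes at most $2\delta^2\Lambda^2$, since its law has $\chi^2$ divergence $\delta^2\|u_l\|^2/m$ from the uniform law.

We have $L\delta^2\le n/k$. Also $I(U;\tilde U\mid D)\le n\Lambda^2/\sqrt k$, by comparison with the law of $k^{1/4}Z$.

Take an independent uniform leaf $l$ and put $y_j=(l,D,\tilde U)$. Lemma 9(a) gives $I(u_l;y_j)\le b+O(k^{-1/2})$ for large $n$. The conditional law of $y_j$ given $u_l$ defines an abstraction of the leaves for any fixed arrangement. It has this rate, and its matrix $\mathbf G$ in (6) is $\mathbf G_j$.

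Mix these abstractions over $j$. By (6) and (13), we obtain $y$ of rate at most $b+O(k^{-1/2})$ with

$$\mathbf J(\theta)/T+(\pi^2/k^2)\mathbf I\preceq\mathbf Q_y+O(k^{-1/4})\mathbf Q .$$

Apply Lemma 2(c) with $b_2=O(1)$. There is $t=1+O(k^{-1/4})$, independent of $\theta$, such that

$$\big(\mathbf J(\theta)/T+(\pi^2/k^2)\mathbf I\big)/t\in\mathcal K(b).\tag{14}$$

*Step 6: from information to risk.* Give the coordinates of $\theta$ independent densities proportional to $\cos^2(\pi\theta_i\sqrt T/(2k))$ on $|\theta_i|\le k/\sqrt T$. This prior vanishes at the boundary and has information matrix $(\pi^2T/k^2)\mathbf I$. The observation $(U,M_\tau)$ has a fixed finite support, with probabilities that are polynomials in $\theta$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) therefore applies:

$$\mathbb E\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big]\succeq\big(\mathbb E\mathbf J(\theta)+(\pi^2T/k^2)\mathbf I\big)^{-1}.$$

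The set $\mathcal K(b)$ is convex and finite-dimensional, so it contains the prior mean of (14). The Bayes relative risk is thus at least $(1-o(1))\rho(b)/t$. Taking $k$ large proves the theorem. ■

## Appendix G. Proof of Corollary 7

**Proof** For the upper bound in (a), run Algorithm 1 at rate $b-o(1)$ and use Lemma 4 with $q=1$.

For the lower bound, fix a small $\epsilon>0$ and let $Z$ be standard Gaussian in $\mathbb R^m$. Quantize $Z$ to a finite set $\mathcal U$ with $L^2$ error at most $\epsilon/2$. Take lists whose frequencies converge to the quantized law. For large $n$, a uniform leaf $l$ can be coupled with $Z$ so that $\mathbb E\|u_l-Z\|^2\le\epsilon^2$. In particular $\mathbf Q\succeq(1-O(\epsilon))\mathbf I/2$.

Let $y$ have rate at most $b$. Conditionally on the state being a leaf, its rate is $b'\le bN/n$. Generate $y$ from $l$ independently of $Z$, so that $I(Z;y)\le b'$. The Gaussian rate-distortion bound (Cover and Thomas, 2006, Chapter 10) states that then $\mathbb E\|Z-f(y)\|^2\ge m4^{-b'/m}$ for every $f$. Hence the matrix $\mathbf G$ in (6) satisfies

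$$\operatorname{tr}\mathbf G=\mathbb E\|u_l\|^2-\mathbb E\|u_l-\mathbb E[u_l\mid y]\|^2\le m(1-4^{-b/m})+O(\epsilon)+o(1).$$

Revealing the hubs refines $y$, so $\mathbf Q_y\preceq\mathbf G/2+\delta^2\mathbf I/(2m)$. Take $\delta^2\le\epsilon$ and use $\operatorname{tr}\mathbf Q_y^{-1}\ge m^2/\operatorname{tr}\mathbf Q_y$. For large $n$ this gives $\rho(b)\ge(1-O(\epsilon))/(1-4^{-b/m})$. These MRPs are eventually $\kappa$-balanced. Apply Theorem 6 and let $\epsilon\to0$.

For (b), write $b=\log\log N+t$ with $t\to\infty$. Lemma 4 with $\kappa=9K^4$ and $q=\lceil2^{t/2}\log N\rceil$ gives $\rho(b)\to1$ uniformly, and Theorem 5 applies. The last assertion follows from (a). ■
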